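# Linear Convergence of the Fully Stochastic Mini-Block Fisher Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The mini-block Fisher (MBF) method of Bahamou, Goldfarb and Ren preconditions the stochastic gradient with many small diagonal blocks of the empirical Fisher matrix. Its convergence theorem covers only a full-batch, true-Fisher idealization, and requires every mini-block to contain at least as many parameters as there are training points. We prove linear convergence of the stochastic method itself, with momentum, moving averages, amortized inverses, and the same mini-batches feeding the gradient and the preconditioner. Blocks and batches may have any size, and only the Gram matrix of the whole network has to be positive definite. Apart from a small learning rate, the hyper-parameters must satisfy one explicit inequality, which holds for every damping value once the moving average is long enough. For batch size one, we show that the threshold is of the right order. For the idealized method under the original assumptions, we reduce the iteration bound from $O(K\log(1/\epsilon))$ to $O(\log(1/\epsilon))$, where $K$ is the number of mini-blocks.

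## 1 Introduction

Most neural networks are trained with stochastic gradient descent or a diagonally scaled variant such as Adam (Kingma and Ba, 2015). Layer-wise preconditioners such as KFAC (Martens and Grosse, 2015) and Shampoo (Gupta et al., 2018) use more curvature information at a higher cost. MBF (Bahamou et al., 2022) takes an intermediate route: it keeps one block of the empirical Fisher matrix for each convolution kernel or neuron.

Zhang et al. (2019) proved that full-batch natural gradient descent converges linearly when the Jacobian has full row rank and varies little near the initial point. Soori et al. (2021) adapted their argument to layer-wise blocks, and Bahamou et al. (2022) to mini-blocks. Both adaptations require *each block* of the Jacobian to have full row rank. With $3\times3$ kernels, this allows at most nine training points. The infinite-width results of Karakida and Osawa (2020) for layer-wise and unit-wise blocks also concern exact gradients and blocks at least as large as the data set.

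Bahamou et al. (2022) leave the stochastic case open. Its main difficulty is that the preconditioner and the gradient are computed from the same samples, so the expected step need not be a descent direction. Yang et al. (2020) avoid this by assuming that the two are independent. Goldshlager et al. (2025) and Cayci (2025) analyze stochastic natural gradient and Gauss–Newton methods whose preconditioners are built from the network Jacobian rather than from loss gradients.

For Adam and RMSprop, the same dependence can cause divergence (Reddi et al., 2018), and a long enough second-moment average restores convergence (Shi et al., 2021; Zhang et al., 2022, 2026). Jiang and Xiao (2026) treat matrix-valued second moments and obtain convergence to a neighborhood of the solution. These methods use inverse square roots, which keep the step bounded as the damping vanishes. MBF uses a full inverse and lacks this property.

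**Our Contributions:** We prove that stochastic MBF converges linearly to zero loss, with high probability, for arbitrary mini-blocks (Theorem 1). To our knowledge, this is the first convergence guarantee for the method as it is implemented. The key step is a bound on the bias of the MBF step that does not deteriorate as the damping tends to zero.

We also construct linear models showing that the resulting threshold is of the right order for batch size one (Theorem 2). Finally, we extend the original theorem to all block sizes and damping values, and improve its rate by a factor of order $K$ under its own assumptions (Theorem 3 and Corollary 1).

## 2 Notation and Definitions

***Notation.*** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_P^2=x^\top Px$, and $\preceq$ for the semidefinite order. We set $0^0=1$.

A network with parameters $W\in\mathbb R^p$ has outputs $u(W)\in\mathbb R^n$ on $n$ training points with labels $y$. The residual is $r(W)=u(W)-y$, and the loss is $\|r(W)\|^2/(2n)$. We abbreviate $r_k=r(W_k)$ and assume $r_0\ne0$. The closed ball of radius $R$ around $W_0$ is $\mathcal B$.

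**The Jacobian** of $u$ is $J(W)\in\mathbb R^{n\times p}$. As in the earlier analyses, increments of $u$ along segments are assumed to be integrals of $J$. The loss gradient of sample $i$ is $g_i=(u_i-y_i)\nabla u_i$. The full gradient is $g=J^\top r/n$, and a mini-batch $S$ of size $m$ has gradient $g_S=\frac1m\sum_{i\in S}g_i$.

**The mini-blocks** form an arbitrary partition of the coordinates into $K$ sets, so that $J=[J_1,\dots,J_K]$. We let $a$ be an upper bound, over $\mathcal B$, on the norm of every row of every $J_b$.

For a symmetric matrix $X$, the matrix $\mathrm{MB}(X)$ keeps the diagonal mini-blocks of $X$ and sets the other entries to zero. We also allow spatial averaging, in which $\mathrm{MB}$ replaces the blocks in each of several disjoint groups of equal-sized blocks by their mean. In both cases $\mathrm{MB}$ is linear and preserves $\preceq$. Its range contains $I$ and is closed under inversion, and

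$$\operatorname{tr}(XY)=\operatorname{tr}(X\,\mathrm{MB}(Y))\quad\text{for all $X$ in its range.}\tag{1}$$

**The empirical and true mini-block Fisher matrices** are

$$F=\frac1n\sum_{i=1}^n\mathrm{MB}(g_ig_i^\top),\qquad F^*=\frac1n\operatorname{Diag}_b(J_b^\top J_b).$$

## 3 The Mini-block Fisher (MBF) Method

MBF builds its preconditioner from one of the two statistics

$$H_S=\mathrm{MB}(g_Sg_S^\top)\qquad\text{or}\qquad H_S=\frac1m\sum_{i\in S}\mathrm{MB}(g_ig_i^\top).$$

Our results hold for either choice.

> **Algorithm 1: Stochastic MBF**
>
> **Require:** learning rate $\eta>0$, damping $\lambda>0$, batch size $m$, decay factors $\mu,\beta\in[0,1)$, update periods $T_1,T_2$, and $G_0\succeq0$ in the range of $\mathrm{MB}$.
>
> Set $v_0=0$ and $P_0=(G_0+\lambda I)^{-1}$. For $k=1,2,\dots$:
>
> 1. Draw a uniform $m$-element subset $S_k$ of the data, independently of the past.
> 2. Set $v_k=\mu v_{k-1}+g_{S_k}(W_{k-1})$.
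> 3. If $T_1$ divides $k$, set $G_k=\beta G_{k-1}+(1-\beta)H_{S_k}(W_{k-1})$. Otherwise set $G_k=G_{k-1}$.
> 4. If $T_2$ divides $k$, set $P_k=(G_k+\lambda I)^{-1}$. Otherwise set $P_k=P_{k-1}$.
> 5. Set $W_k=W_{k-1}-\eta P_kv_k$.

With the first statistic, this is the full implementation of Bahamou et al. (2022, Algorithm 2), run with a constant learning rate and no weight decay. With the second statistic, $\mu=\beta=0$ and $T_1=T_2=1$, it is their generic Algorithm 1.

Their theorem concerns instead the idealized iteration

$$W_{k+1}=W_k-\eta\,(F^*(W_k)+\lambda I)^{-1}g(W_k),\tag{2}$$

where $\eta$ is normalized as in their proof.

## 4 Linear Convergence

We make two assumptions. Neither involves the rank of an individual mini-block.

**Assumption 4.1.** The map $u$ is continuously differentiable on $\mathcal B$, and $JJ^\top\succeq\sigma^2I$ on $\mathcal B$ for some $\sigma>0$.

**Assumption 4.2.** With $\Lambda=2a^2\|r_0\|^2/n$, the radius satisfies $R\ge3\sigma^{-1}\|r_0\|\sqrt{1+\Lambda/\lambda}$.

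Three numbers control the bias of the step:

$$\kappa=\frac{a\sqrt p}{\sigma},\qquad \ell=(1-\beta)\,n\min\Big\{1,\frac{\Lambda}{m\lambda}\Big\},\qquad \chi=\frac{1-\mu^{T_2}}{T_2(1-\mu^{T_1})}\le1 .$$

Here $\kappa$ is a condition number, $\ell$ measures the influence of one mini-batch on the preconditioner, and $\chi$ bounds the share of the momentum that comes from batches used in the preconditioner. The rate is governed by

$$\rho=\inf\left\{\frac{r^\top J(F+\lambda I)^{-1}J^\top r}{n\|r\|^2}:\ W\in\mathcal B,\ 0<\|r\|^2\le2\|r_0\|^2\right\}\ \ge\ \frac{\sigma^2}{n(\Lambda+\lambda)} .$$

**Theorem 1.** *Let Assumptions 4.1 and 4.2 hold. Suppose that $m=n$, or that*

$$\ell\,\max\{1,\chi\kappa\}\le\tfrac16 .\tag{3}$$

*Then there are $\eta_0,c>0$ such that, for every $0<\eta\le\eta_0$, with probability at least $1-e^{-c/\eta}$, the iterates of Algorithm 1 remain in $\mathcal B$ and*

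$$\|r_k\|^2\le2\exp\Big(-\frac{\rho\,\eta\,k}{1-\mu}\Big)\|r_0\|^2\qquad\text{for all }k\ge0 .$$

*If $J$ is $L$-Lipschitz on $\mathcal B$, then $1/\eta_0$ and $1/c$ are bounded by a universal polynomial in $n$, $p$, $a$, $L$, $\sigma^{-1}$, $\lambda$, $\lambda^{-1}$, $(1-\beta)^{-1}$, $(1-\mu)^{-1}$, $T_1$, $T_2$, $\|G_0\|$ and $\|r_0\|$.*

Condition (3) can be met in two ways.

- If $1/(1-\beta)\ge6n\max\{1,\chi\kappa\}$, it holds for **every damping value and batch size**. The preconditioner may then be arbitrarily ill-conditioned.
- For **any** $\beta$, including the default $0.9$, it holds when $\lambda\ge12(1-\beta)a^2\|r_0\|^2\max\{1,\chi\kappa\}/m$.

The exponent is half of the one that $\rho$ guarantees for the full-batch flow $\dot W=-(F+\lambda I)^{-1}g$ at time $\eta k/(1-\mu)$.

The next theorem shows that reducing the learning rate cannot substitute for (3).

**Theorem 2.** *Let $m=1$ and $n\ge4$, and let $T_1$ divide $T_2$. Fix any $\mu,\beta\in[0,1)$ and $\lambda,\Lambda>0$ for which $\ell\le1/6$. There is a linear model with scalar mini-blocks and this value of $\Lambda$ that satisfies Assumption 4.1 for every $R$, has*

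$$\chi\kappa\ell\le\frac{250}{1-\mu^{T_1}},$$

*and has the following property. For every $T>0$, as $\eta\to0$,*

$$\|r_{\lfloor T/\eta\rfloor}\|/\|r_0\|\to\varphi(T)\quad\text{in probability},$$

*where $\varphi$ is strictly increasing and $\varphi(0)=1$. If $(1-\beta)n\le1/6$, then $\varphi$ is unbounded.*

Thus, for $\mu$ bounded away from one, the requirement $\chi\kappa\ell\le1/6$ is sharp up to a constant. For example, take $m=1$, $\mu=0$, $T_1=T_2=1$, and problems with condition number at most $\kappa$, where $\kappa\ge1500$. A memory $1/(1-\beta)$ of $6n\kappa$ steps suffices for all damping values, while a memory of $n\kappa/250$ steps does not.

We now return to iteration (2). Its preconditioned Gram matrix is

$$\Theta=\tfrac1nJ(F^*+\lambda I)^{-1}J^\top=\sum_{b=1}^KJ_bJ_b^\top(J_bJ_b^\top+n\lambda I)^{-1}\preceq KI .$$

**Theorem 3.** *Let $\lambda>0$. Suppose that, on $\mathcal B$, we have $\rho_-I\preceq\Theta\preceq\rho_+I$ with $\rho_->0$, and all nonzero singular values of all $J_b$ are at least $\varsigma\ge0$. Put $s=\sqrt{\rho_-(\varsigma^2+n\lambda)}$ and let $0<\eta\le1/\rho_+$. Let $\omega$ bound $\|J(W)-J(W')\|$ for all $W,W'\in\mathcal B$ with $\|W-W'\|\le\eta\rho_+\|r_0\|/s$. If $\omega+\|r_0\|/R\le s$, then the iterates of (2) remain in $\mathcal B$ and*

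$$\|r_k\|\le\big(1-\eta\rho_-(1-\omega/s)\big)^k\|r_0\| .$$

The assumptions of Bahamou et al. (2022), in the form used in their proof and with their weakest constant, are

$$J_b(W_0)J_b(W_0)^\top\succeq\lambda_0I\ \text{ for all }b,\qquad \|J-J(W_0)\|\le\frac{\sqrt{\lambda_0}}6\ \text{ on }\mathcal B,\qquad R=\frac{3\|r_0\|}{\sqrt{\lambda_0}} .\tag{4}$$

**Corollary 1.** *Consider iteration (2) with any $\lambda>0$.*

*(a) If Assumption 4.1 holds and $R>\sigma^{-1}\|r_0\|\sqrt{1+a^2/\lambda}$, then for all sufficiently small $\eta>0$,*

$$\|r_k\|\le\Big(1-\frac{\eta\sigma^2}{2n(a^2+\lambda)}\Big)^k\|r_0\| .$$

*(b) If (4) holds, then for all $0<\eta\le1/K$,*

$$\|r_k\|\le\Big[1-\eta K\,\frac{25\lambda_0}{25\lambda_0+36n\lambda}\Big(1-\frac2{5\sqrt K}\Big)\Big]^k\|r_0\| .$$

The original theorem gives $\|r_k\|^2\le(1-\eta)^k\|r_0\|^2$. Its proof requires $K\ge3$, a damping value in an interval around $4\lambda_0/(9n)$, and a learning rate below $2/K$. At that damping value and for $K\geq3$, the factor in (b) is at most $1-0.46\,\eta K$. This implies the original bound and gives a factor of at most $0.54$ at $\eta=1/K$.

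With $\eta=1/K$ and $\lambda\to0$, the factor tends to $2/(5\sqrt K)$. This is a finite-width counterpart of the one-step convergence found by Karakida and Osawa (2020). All proofs are in Sections 7–9.

## 5 Comparison of Requirements and an Example

Table 1 summarizes the scope of the results.

**Table 1: Scope of the linear convergence guarantees.**

| Result | Block size | Gradient | Fisher matrix | Momentum, averaging, amortization | Damping |
|---|---|---|---|---|---|
| Bahamou et al. (2022) | at least $n$ | exact | true | no | an interval |
| Corollary 1(a) | any | exact | true | no | any |
| Theorem 1 | any | mini-batch | empirical | yes | any satisfying (3) |

**A convolutional network:** Let an input $x$ have patches $x^{(t)}\in\mathbb R^d$, $t\in\mathcal T$, of norm at most one. Consider

$$f(W,x)=\frac1{\sqrt M\,|\mathcal T|}\sum_{o=1}^M\sum_{t\in\mathcal T}c_o\,\phi(w_o^\top x^{(t)}),$$

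with fixed signs $c_o=\pm1$ and $|\phi'|,|\phi''|\le1$. Split each filter $w_o$ into mini-blocks in any way. If $d<n$, then (4) fails at every width $M$.

For this network $p=Md$, we may take $a=M^{-1/2}$, and each row of $J$ is $M^{-1/2}$-Lipschitz. Hence $L=\sqrt{n/M}$. Suppose that $J(W_0)J(W_0)^\top\succeq4\sigma^2I$, and write $\lambda=\bar\lambda/M$, which is the scale of $F$. Assumption 4.1 holds when $LR\le\sigma$, so both assumptions hold as soon as

$$M\ge\frac{9\|r_0\|^2}{\sigma^4}\Big(n+\frac{2\|r_0\|^2}{\bar\lambda}\Big).$$

Moreover $\kappa=\sqrt d/\sigma$, so the width does not appear in (3).

## 6 Conclusion and Future Research

Stochastic MBF converges linearly with mini-blocks of any size, provided that no single mini-batch has too much influence on the preconditioner. Either damping or a long moving average can limit that influence, and for batch size one we have identified the order of the threshold. Natural next steps are to find the optimal dependence on the batch size and the largest admissible learning rate.

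# Supplementary Materials

## 7 Proof of Theorem 1 and Associated Lemmas

We first study the mean step with the parameters frozen, and then show that the algorithm follows it. This is the averaging method of stochastic approximation (Kushner and Yin, 2003). Dereich and Jentzen (2024) study the analogous mean field for Adam. Deleting one sample from a resolvent, as in Lemma 2, is also a standard device; see, for example, Dereziński et al. (2021). We combine it with a shift of the moving average to obtain a bound that is uniform in $\lambda$.

### 7.1 The mean step at a fixed point

Fix $W\in\mathcal B$ and a uniform mini-batch $S$. Write

$$w=1-\beta,\qquad z_S=g_S-g,\qquad \Sigma=\mathbb EH_S,\qquad \Lambda_W=a^2\|r\|^2/n .$$

**Lemma 1.** *For every $S$:*

*(a) $\mathrm{MB}(g_Sg_S^\top)\preceq H_S\preceq\frac nm\Lambda_WI$. Also $\Sigma\preceq F\preceq\Lambda_WI$ and $\mathbb E\|z_S\|^2\le p\Lambda_W/m$.*

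*(b) $H_S\preceq n\Sigma$ and $z_Sz_S^\top\preceq n\,\mathbb E[g_Sg_S^\top]$.*

*Proof.* The matrix inequalities in (a) follow from $g_Sg_S^\top\preceq\frac1m\sum_{i\in S}g_ig_i^\top$ and $\|\mathrm{MB}(g_ig_i^\top)\|\le a^2(u_i-y_i)^2$. Sampling without replacement gives $\mathbb E\|z_S\|^2\le\frac1{mn}\sum_i\|g_i\|^2\le p\Lambda_W/m$.

For (b), let $\xi_S\in\mathbb R^n$ be the indicator vector of $S$ divided by $m$, and let $\Xi=\mathbb E[\xi_S\xi_S^\top]$. By permutation symmetry, $\xi_S^\top\Xi^+\xi_S$ does not depend on $S$. It therefore equals its mean, which is $\operatorname{rank}\Xi\le n$. Since $\xi_S$ lies in the range of $\Xi$, we get $\xi_S\xi_S^\top\preceq n\Xi$.

Both $g_S$ and $z_S$ are fixed linear images of $\xi_S$. Hence $g_Sg_S^\top\preceq n\mathbb E[g_Sg_S^\top]$ and $z_Sz_S^\top\preceq n\mathbb E[z_Sz_S^\top]\preceq n\mathbb E[g_Sg_S^\top]$. Applying $\mathrm{MB}$ proves $H_S\preceq n\Sigma$ for the first statistic. For the second, $H_S\preceq\frac nmF=\frac nm\Sigma$. ∎

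Let $S^0,S^1,\dots$ be independent mini-batches. Put $H_j=H_{S^j}$, $z_j=z_{S^j}$, and

$$G=\sum_{j\ge0}w\beta^jH_j,\qquad P=(G+\lambda I)^{-1},\qquad \bar P=\mathbb EP,\qquad e_j=\mathbb E[Pz_j].$$

The vector $e_j$ is the bias caused by the $j$-th most recent batch in the average. Operator convexity of the inverse and Lemma 1 give

$$(\Lambda_W+\lambda)^{-1}I\preceq(F+\lambda I)^{-1}\preceq\bar P\preceq\lambda^{-1}I.\tag{5}$$

**Lemma 2.** *Let Assumption 4.1 hold, and suppose that $\|r\|^2\le2\|r_0\|^2$ and $\ell\le1/6$. Then, for all $j\ge0$ and $x\in\mathbb R^p$,*

$$|x^\top e_j|\le\sqrt2\,\kappa\ell\,\|x\|_{\bar P}\|g\|_{\bar P}.$$

*Proof.* Let $\gamma=\Lambda_W/(\Lambda_W+\lambda)$. From $\|g\|\ge\sigma\|r\|/n$ and (5),

$$p\gamma\le n\kappa^2\|g\|_{\bar P}^2.\tag{6}$$

Delete the $j$-th batch by setting

$$Q_j=(G-w\beta^jH_j+\lambda I)^{-1},\qquad \Delta_j=Q_j-P\succeq0 .$$

Since $Q_j$ is independent of $S^j$ and $\mathbb Ez_j=0$, we have $e_j=-\mathbb E[\Delta_jz_j]$. By Cauchy–Schwarz,

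$$|x^\top e_j|^2\le x^\top\mathbb E[\Delta_j]x\cdot\mathbb E[z_j^\top\Delta_jz_j].\tag{7}$$

Now close the gap left by the deleted batch. The matrix

$$G'=\sum_{i<j}w\beta^iH_i+\sum_{i>j}w\beta^{i-1}H_i$$

has the same law as $G$, and $Q_j^{-1}\succeq\beta(G'+\lambda I)$. Therefore

$$\beta\,\mathbb EQ_j\preceq\bar P,\qquad\text{or equivalently}\qquad\mathbb E\Delta_j\preceq w\,\mathbb EQ_j.\tag{8}$$

*Case 1: $\Lambda>m\lambda$.* Here $\ell=wn\le1/6$, so $\beta\ge5/6$. By (8), $\mathbb E\Delta_j\preceq(w/\beta)\bar P$.

Let $V=\operatorname{tr}(\bar P\Sigma)$. The matrix $\Delta_j$ lies in the range of $\mathrm{MB}$. By Lemma 1 and (1), both $\mathbb E[z_j^\top\Delta_jz_j]$ and $\mathbb E\operatorname{tr}(\Delta_jH_j)$ are at most

$$n\operatorname{tr}(\mathbb E[\Delta_j]\Sigma)\le(nw/\beta)V.\tag{9}$$

To bound $V$, we use $\bar P\preceq\mathbb EQ_j$, independence and (9):

$$V\le\mathbb E\operatorname{tr}(Q_jH_j)\le\mathbb E\operatorname{tr}(PH_j)+(nw/\beta)V .$$

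Multiplying by $w\beta^j$ and summing over $j$ gives, by (5),

$$(1-nw/\beta)V\le\mathbb E\operatorname{tr}(PG)=p-\lambda\operatorname{tr}\bar P\le p\gamma.\tag{10}$$

Combining (6), (7), (9) and (10), we obtain

$$|x^\top e_j|^2\le\frac{(wn\kappa)^2}{\beta(\beta-nw)}\|x\|_{\bar P}^2\|g\|_{\bar P}^2 .$$

The denominator is at least $\frac56\cdot\frac23>\frac12$, which proves the claim in this case.

*Case 2: $\Lambda\le m\lambda$.* Here $\ell=wn\Lambda/(m\lambda)$. Since $\Lambda_W\le\Lambda$, Lemma 1(a) gives $w\beta^jH_j\preceq\ell\lambda I\preceq\ell Q_j^{-1}$. Hence

$$Q_j\preceq(1+\ell)P,\qquad\Delta_j\preceq\frac{\ell}{(1+\ell)\lambda}I .$$

For $X\succ0$ and $Y\succeq0$ we have $X^{-1}-(X+Y)^{-1}\preceq X^{-1}YX^{-1}$. Thus

$$\mathbb E\Delta_j\preceq w\,\mathbb E[Q_j\Sigma Q_j]\preceq w(\Lambda_W/\lambda)\,\mathbb EQ_j .$$

Together with (8) and $\min\{1,\Lambda_W/\lambda\}\le2\gamma$, this yields $\mathbb E\Delta_j\preceq2w\gamma(1+\ell)\bar P$. Then (7) and Lemma 1(a) give

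$$|x^\top e_j|^2\le2w\gamma\,\frac\ell\lambda\,\frac{p\Lambda}m\,\|x\|_{\bar P}^2=2\ell^2\,\frac{p\gamma}n\,\|x\|_{\bar P}^2 .$$

The claim follows from (6). ∎

We next define the mean step. Take independent batches $(S_t)_{t\in\mathbb Z}$. Let $t'$ be the largest multiple of $T_2$ not exceeding $t$, and let $t''$ be the largest multiple of $T_1$ not exceeding $t'$. The *process frozen at $W$* is

$$\hat v_t=\sum_{i\ge0}\mu^ig_{S_{t-i}}(W),\qquad \hat P_t=\Big(\lambda I+\sum_{j\ge0}w\beta^jH_{S_{t''-jT_1}}(W)\Big)^{-1}.$$

Only the batches $S_{t''-jT_1}$ enter $\hat P_t$, so

$$\mathbb E[\hat P_t\hat v_t]=\frac{\bar Pg}{1-\mu}+\mu^{t-t''}\sum_{j\ge0}\mu^{jT_1}e_j .$$

This expression has period $T_1T_2$ in $t$. Let $h(W)$ be $1-\mu$ times its average over a period. Since $t-t''\ge t-t'$,

$$h=\bar Pg+\zeta\sum_{j\ge0}\mu^{jT_1}e_j,\qquad0\le\zeta\le\frac{1-\mu^{T_2}}{T_2}.\tag{11}$$

The upper bound on $\zeta$ is an equality when $T_1$ divides $T_2$.

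**Lemma 3.** *Under the hypotheses of Theorem 1, let $W\in\mathcal B$ satisfy $0<\|r\|^2\le2\|r_0\|^2$. Put $q(W)=r^\top Jh/\|r\|^2$ and $s_0=\sigma/\sqrt{1+\Lambda/\lambda}$. Then*

$$q\ge\tfrac34\rho,\qquad\|h\|\le\frac5{3s_0}\,q\,\|r\| .$$

*Proof.* If $m=n$, every $e_j$ vanishes. Otherwise Lemma 2 applies, and (3) gives $\sqrt2\chi\kappa\ell<1/4$. In both cases (11) implies

$$|x^\top(h-\bar Pg)|\le\tfrac14\|x\|_{\bar P}\|g\|_{\bar P}\quad\text{for all }x .$$

Taking $x=g$ gives $q\|r\|^2=n\,g^\top h\ge\frac34n\|g\|_{\bar P}^2$. The first claim then follows from (5).

Taking $x$ to be a unit vector gives $\|h\|\le\frac54\lambda^{-1/2}\|g\|_{\bar P}$. Since $n\|g\|_{\bar P}\ge\sigma\|r\|/\sqrt{\Lambda+\lambda}$, we conclude that $q\|r\|\ge\frac35s_0\|h\|$. ∎

### 7.2 The algorithm follows the mean step

Let $A=\max_{\mathcal B}\|J\|$, and let $\mathcal F_k$ be generated by $S_1,\dots,S_k$. We group the iterations into windows of length $N$. Below, $C$ denotes constants that may depend on the problem and the hyper-parameters, but not on $\eta$, $N$, $\varepsilon$, the iteration index or the batches drawn. The symbol $o(1)$ denotes a quantity that tends to zero as $\eta\to0$ with $N$ fixed, uniformly in the iteration index and the batches.

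**Lemma 4.** *Let $u$ be continuously differentiable on $\mathcal B$, and let $\varepsilon>0$. There is a multiple $N$ of $T_1T_2$ such that the following holds for all sufficiently small $\eta$, with $\tau=N\eta/(1-\mu)$.*

*Suppose that $N$ divides $k$, that $W_0,\dots,W_k\in\mathcal B$, and that $\|W_k-W_0\|\le5R/6$. Then $W_t\in\mathcal B$ and $\|W_t-W_k\|\le C\tau\|r_k\|$ for $k\le t\le k+N$. Moreover, $D=(W_k-W_{k+N})/\tau$ satisfies*

$$\big\|\mathbb E[D\mid\mathcal F_k]-h(W_k)\big\|\le\varepsilon\|r_k\| .$$

*Proof.* Take $\eta\le\lambda(1-\mu)^2/(4A^2)$. We first show that

$$\|v_t\|\le\frac{2A}{1-\mu}\|r_{t-1}\|\quad\text{as long as }W_0,\dots,W_{t-1}\in\mathcal B.\tag{12}$$

This holds for $t=1$ because $\|g_S\|\le A\|r\|$. If it holds for $t$ and $W_t\in\mathcal B$, then

$$\|r_t-r_{t-1}\|\le A\eta\|v_t\|/\lambda\le\tfrac{1-\mu}2\|r_{t-1}\| .$$

Hence $\|r_{t-1}\|\le2\|r_t\|/(1+\mu)$. Using $4\mu\le(1+\mu)^2$, we get

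$$\|v_{t+1}\|\le\Big(\frac{4\mu}{1-\mu^2}+1\Big)A\|r_t\|\le\frac{2A}{1-\mu}\|r_t\|,$$

which proves (12).

By (12), each step has length at most $C\eta\|r_{t-1}\|$ and changes the residual norm by a factor within $1\pm C\eta$. For small $N\eta$, induction over the window gives $\|r_t\|\le2\|r_k\|$ and $\|W_t-W_k\|\le C\tau\|r_k\|\le R/6$. This proves the first assertion.

Since $J$ is uniformly continuous on $\mathcal B$, throughout the window and for all $S$,

$$\|g_S(W_t)-g_S(W_k)\|\le o(1)\|r_k\|,\qquad\|H_S(W_t)-H_S(W_k)\|\le o(1).$$

Condition on $\mathcal F_k$. Build the process frozen at $W_k$ from the algorithm's batches for $t>k$ and from fresh independent batches for $t\le k$. Let $\nu_t$ count the multiples of $T_1$ in $(k,t']$. We have $\|v_k\|\le C\|r_k\|$, $\|\hat v_t\|\le C\|r_k\|$ and $\|G_k\|\le C$. Inversion is $\lambda^{-2}$-Lipschitz on matrices that dominate $\lambda I$. Unrolling the recursions therefore gives, for $k<t\le k+N$,

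$$\|v_t-\hat v_t\|\le(C\mu^{t-k}+o(1))\|r_k\|,\qquad\|P_t-\hat P_t\|\le C\beta^{\nu_t}+o(1).$$

The sums $\sum_{t>k}\mu^{t-k}$ and $\sum_{t>k}\beta^{\nu_t}$ are at most $1/(1-\mu)$ and $T_2+T_1/(1-\beta)$, respectively. Since $D=\frac{1-\mu}N\sum_{t=k+1}^{k+N}P_tv_t$, it follows that

$$\Big\|D-\frac{1-\mu}N\sum_{t=k+1}^{k+N}\hat P_t\hat v_t\Big\|\le\Big(\frac CN+o(1)\Big)\|r_k\| .$$

The subtracted average has conditional mean $h(W_k)$. Choose $N\ge2C/\varepsilon$, and then take $\eta$ small. ∎

### 7.3 Proof of Theorem 1

Shrinking $\mathcal B$ can only increase $\rho$, so we may assume $R=3\|r_0\|/s_0$. Note that $s_0\le\sigma\le A$. Apply Lemma 4 with $\varepsilon=\rho/(40A)$.

Write $X_i=W_{iN}$, $\varrho_i=\|r(X_i)\|$ and $q_i=q(X_i)$. Let $\iota$ be the first index $i$ for which $\|X_i-W_0\|>5R/6$ or $\varrho_i^2>2\varrho_0^2$. For $i<\iota$, Lemma 4 applies and gives $\varrho_{i+1}=(1+o(1))\varrho_i$. In particular the residuals are nonzero, so Lemma 3 applies as well. Also $q_i\le C$, because $\|h\|\le A\|r\|/\lambda$.

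Write

$$X_{i+1}=X_i-\tau(\bar D_i+U_i),$$

where $\bar D_i$ is the conditional mean from Lemma 4. The $U_i$ are martingale differences with $\|U_i\|\le C\varrho_i$. We set $U_i=0$ for $i\ge\iota$.

**Decrease of the residual.** For $i<\iota$, uniform continuity of $J$ gives

$$\big\|r(X_{i+1})-r(X_i)+\tau J(X_i)(\bar D_i+U_i)\big\|\le o(1)\,\tau\varrho_i .$$

Define $\psi_i=-r(X_i)^\top J(X_i)U_i/\varrho_i^2$ for $i<\iota$, and $\psi_i=0$ otherwise. These are martingale differences bounded by $C$. Using $\log x\le(x^2-1)/2$, $A\varepsilon\le q_i/30$ and $q_i\ge3\rho/4$, we obtain for small $\eta$

$$\log\frac{\varrho_{i+1}}{\varrho_i}\le-\tau\big(q_i-A\varepsilon-o(1)\big)+\tau\psi_i\le-0.9\,\tau q_i+\tau\psi_i .$$

Let $\alpha=3\rho/40$, so that $\alpha\le q_i/10$. By Hoeffding's lemma, $\exp\big(2\alpha C^{-2}\sum_{l<i}(\psi_l-\alpha)\big)$ is a supermartingale. By Ville's inequality, outside an event of probability at most $\exp(-2\alpha\log(1.1)/(C^2\tau))$, we have $\tau\sum_{l<i}(\psi_l-\alpha)\le\log1.1$ for all $i$. In that case, for every finite $i\le\iota$,

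$$\varrho_i\le1.1\,\varrho_0\exp\Big(-0.8\,\tau\sum_{l<i}q_l\Big)\le1.1\,\varrho_0\,e^{-0.6\rho\tau i}.\tag{13}$$

**Distance from the initial point.** By Lemmas 3 and 4,

$$\|\bar D_l\|\le\Big(\frac53+\frac1{30}\Big)\frac{q_l\varrho_l}{s_0}=\frac{1.7\,q_l\varrho_l}{s_0}.$$

Since $q_l\le C$, we have $0.8\,\tau q_l\le(1+o(1))(1-e^{-0.8\tau q_l})$. The first inequality of (13) then gives a telescoping sum:

$$\tau\sum_{l<i}\|\bar D_l\|\le(1+o(1))\frac{1.7\cdot1.1}{0.8}\,\frac{\varrho_0}{s_0}\le\frac{2.4\,\varrho_0}{s_0}.$$

To control the noise, consider the martingale

$$\tau\sum_{l<i}U_l\,\mathbf 1\{\varrho_l\le1.1\,\varrho_0e^{-0.6\rho\tau l}\}.$$

Its increments are bounded by $C\tau\varrho_0e^{-0.6\rho\tau l}$, and the squares of these bounds sum to at most $C\tau\varrho_0^2$. Apply the maximal Azuma inequality to each coordinate. Outside an event of probability $2p\,e^{-1/(C\tau)}$, the martingale never exceeds $0.1\,\varrho_0/s_0$ in norm. When (13) holds, all its indicators with $l<\iota$ equal one.

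**Conclusion.** Outside the two exceptional events, every finite $i\le\iota$ satisfies $\varrho_i\le1.1\varrho_0$ and $\|X_i-W_0\|\le2.5\varrho_0/s_0=5R/6$. Hence $\iota=\infty$. For $iN\le k<(i+1)N$, Lemma 4 and (13) give $W_k\in\mathcal B$ and

$$\|r_k\|^2\le1.21(1+o(1))\,e^{-1.2\rho\eta k/(1-\mu)}\|r_0\|^2 .$$

This implies the stated bound. For small $\eta$, the exceptional events have total probability at most $e^{-c/\eta}$.

Finally, suppose that $J$ is $L$-Lipschitz. We have $A\le a\sqrt{np}$, $1/\rho\le n(\Lambda+\lambda)/\sigma^2$, and $\|r\|\le\|r_0\|(1+3A/s_0)$ on $\mathcal B$. Thus every $C$ above, as well as $1/\varepsilon$ and $N$, is polynomially bounded in the listed quantities. Each $o(1)$ is at most $CN\eta$. This proves the last assertion. ∎

## 8 Proof of Theorem 2

As in the examples of Reddi et al. (2018), the preconditioner suppresses a large gradient more than it suppresses smaller gradients of the opposite sign. We quantify this effect in a model that interpolates its data.

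**The model.** Let $\zeta=(1-\mu^{T_2})/T_2$ and $\delta=\zeta\ell/110\le1/660$. Let $B$ be the $3\times3$ matrix with diagonal entries $2$ and off-diagonal entries $-(1-\delta)$. It has eigenvalue $2\delta$ on the all-ones vector, and its other eigenvalues equal $3-\delta$.

Let $n'\in[n,2n)$ be a power of two, and let $E$ consist of $n-3$ rows of a Hadamard matrix of order $n'$. Set $u(W)=JW$, where

$$J=\begin{pmatrix}B&\cdots&B&0\\0&\cdots&0&2E\end{pmatrix}$$

contains $n$ copies of $B$. Use scalar mini-blocks without spatial averaging. Then $p<5n$, $a=2$ and $\sigma=2\delta\sqrt n$. Hence $\kappa\le\sqrt5/\delta$ and

$$\chi\kappa\ell=\frac{\zeta\kappa\ell}{1-\mu^{T_1}}\le\frac{110\sqrt5}{1-\mu^{T_1}}<\frac{250}{1-\mu^{T_1}} .$$

Choose the labels so that $r_0=\theta_0(1,1,1,0,\dots,0)^\top$, where $\theta_0>0$ and $24\theta_0^2/n=\Lambda$.

**The mean step increases the loss.** Consider a point with residual $\theta(1,1,1,0,\dots,0)^\top$, $\theta>0$. Put

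$$\ell_\theta=w\min\{n,24\theta^2/\lambda\},$$

so that $\ell_{\theta_0}=\ell$. At this point $h$ vanishes on the last $n'$ coordinates. In each of the first $3n$ coordinates, the stochastic gradient equals $2\theta$ with probability $1/n$, equals $-(1-\delta)\theta$ with probability $2/n$, and is zero otherwise. So $h$ has a common value $h_\theta$ in these coordinates. We claim that

$$h_\theta<0\qquad\text{whenever }\ell\le\ell_\theta\le1/6.\tag{14}$$

We use the notation of Section 7.1 for one such coordinate. Then $g=2\delta\theta/n$ and $4\theta^2/n\le\Sigma\le6\theta^2/n$. Let $\nu=w\theta^2$, and define

$$\pi_j(x)=\mathbb E\big[(Q_j^{-1}+\beta^j\nu x^2)^{-1}\big].$$

This function is nonincreasing for $x\ge0$, and $\pi_j(2)\le\bar P$. Conditioning on $S^j$ gives

$$e_j=\frac{2\theta}n\big[\pi_j(2)-(1-\delta)\pi_j(1-\delta)-\delta\bar P\big]\le-\frac{2\theta}n(1-\delta)\big[\pi_j(1)-\pi_j(2)\big]\le0 .$$

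Keeping only the term $j=0$ in (11), we obtain

$$\frac{n}{2\theta}\,h_\theta\le\delta\bar P-\zeta(1-\delta)\big[\pi_0(1)-\pi_0(2)\big].\tag{15}$$

We first show that $\nu\bar P\le\ell_\theta/3$. If $\ell_\theta=24\nu/\lambda$, this follows from $\bar P\le1/\lambda$. Otherwise $\ell_\theta=wn\le1/6$. The derivation of (10), applied to this coordinate, then gives $\bar P\Sigma\le(1-nw/\beta)^{-1}\le5/4$. Hence $\nu\bar P\le5wn/16\le\ell_\theta/3$.

Next let $Z=Q_0^{-1}$. Since $\mathbb EZ\le\lambda+6\theta^2/n$,

$$\frac{\mathbb EZ+4\nu}\nu\le\frac\lambda\nu+\frac6{wn}+4\le\frac{31}{\ell_\theta}.$$

By Jensen's inequality,

$$\nu\big[\pi_0(1)-\pi_0(2)\big]=\mathbb E\frac{3\nu^2}{(Z+\nu)(Z+4\nu)}\ge\frac{3\nu^2}{(\mathbb EZ+4\nu)^2}\ge\frac{3\ell_\theta^2}{961}.$$

Since $\delta\le\zeta\ell_\theta/110$, the right side of (15), multiplied by $\nu$, is at most

$$\zeta\ell_\theta^2\Big(\frac1{330}-\frac{3}{961}\cdot\frac{659}{660}\Big)<0 .$$

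This proves (14).

**The mean flow.** For a linear model, $h$ is locally Lipschitz and has linear growth. So $\dot Y=-h(Y)$ with $Y(0)=W_0$ has a unique global solution. Its residual is $\theta(t)(1,1,1,0,\dots,0)^\top$, where

$$\dot\theta=-2\delta n\,h_\theta .$$

This equation is scalar and autonomous, and $\dot\theta(0)>0$ by (14). Hence $\theta$ is strictly increasing. If $wn\le1/6$, then (14) holds for all $\theta\ge\theta_0$, so $\theta(t)\to\infty$. Define $\varphi(T)=\theta(T/(1-\mu))/\theta_0$.

**The iterates follow the flow.** Fix $T$ and put $\bar T=T/(1-\mu)$. Choose $R$ so that all points within distance one of $Y([0,\bar T])$ are within $5R/6$ of $W_0$. Apply Lemma 4 with an arbitrary $\varepsilon>0$, and define $X_i$ and $U_i$ as in Section 7.3. This time, stop at the first $i$ with $\|X_i-Y(i\tau)\|>1$.

Up to and including that index, and for $i\tau\le\bar T$, the discrete Gronwall inequality gives

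$$\|X_i-Y(i\tau)\|\le C_T\Big(\varepsilon+\tau+\max_{j\tau\le\bar T}\Big\|\tau\sum_{l<j}U_l\Big\|\Big),$$

where $C_T$ is independent of $\varepsilon$ and $\eta$. By Doob's inequality, the maximum has second moment $O(\tau)$. For small $\varepsilon$, the probability of stopping by time $\bar T$ therefore tends to zero with $\eta$. Within a window the iterates move by $O(\tau)$. Letting $\eta\to0$ and then $\varepsilon\to0$ shows that $W_{\lfloor T/\eta\rfloor}\to Y(\bar T)$ in probability. ∎

## 9 Proofs for the Idealized Method

**Proof of Theorem 3.** We use a potential of the kind introduced by Oymak and Soltanolkotabi (2019). We prove by induction that

$$(s-\omega)\|W_k-W_0\|+\|r_k\|\le\|r_0\|.\tag{16}$$

Since $s-\omega\ge\|r_0\|/R$, this implies $W_k\in\mathcal B$.

Assume (16), and let $d=(F^*+\lambda I)^{-1}g$ at $W_k$. Then $Jd=\Theta r_k$. Each block $d_b$ lies in the range of $J_b^\top$, so

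$$r_k^\top\Theta r_k=\sum_bd_b^\top(J_b^\top J_b+n\lambda I)d_b\ge(\varsigma^2+n\lambda)\|d\|^2 .$$

We may assume $r_k\ne0$. Put $x=\eta\,r_k^\top\Theta r_k/\|r_k\|^2$, $x_0=\eta\rho_-$ and $\bar x=(x+x_0)/2$. Then $x_0\le\bar x\le\eta\rho_+\le1$ and $0\preceq I-\eta\Theta\preceq(1-x_0)I$. The arithmetic–geometric mean inequality gives

$$s\eta\|d\|\le\sqrt{x_0x}\,\|r_k\|\le\bar x\|r_k\|,$$

$$\|(I-\eta\Theta)r_k\|\le\sqrt{(1-x_0)(1-x)}\,\|r_k\|\le(1-\bar x)\|r_k\| .$$

The first inequality and (16) give $(s-\omega)\|W_{k+1}-W_0\|\le\|r_0\|$, so $W_{k+1}\in\mathcal B$. They also show that the step has length at most $\eta\rho_+\|r_0\|/s$. Integrating $J$ along the step, we obtain

$$\|r_{k+1}\|\le(1-\bar x)\|r_k\|+\omega\eta\|d\|\le\|r_k\|-(1-\omega/s)\,\bar x\|r_k\| .$$

The rate follows from $\bar x\ge x_0$. Inequality (16) for $k+1$ follows from $\bar x\|r_k\|\ge s\eta\|d\|$. ∎

**Proof of Corollary 1.** (a) Since $\|J_b\|^2\le na^2$, we have $F^*\preceq a^2I$. We may therefore take $\rho_-=\sigma^2/(n(a^2+\lambda))$, $\rho_+=K$ and $\varsigma=0$. Then $s=\sigma/\sqrt{1+a^2/\lambda}>\|r_0\|/R$. By uniform continuity of $J$, we can take $\omega\le\min\{s/2,\ s-\|r_0\|/R\}$ for all small $\eta$.

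(b) By (4) and Weyl's inequality, each $J_b$ has $n$ singular values of size at least $\varsigma=\frac56\sqrt{\lambda_0}$ on $\mathcal B$. Take $\rho_-=K\varsigma^2/(\varsigma^2+n\lambda)$, $\rho_+=K$ and $\omega=\sqrt{\lambda_0}/3$. Then

$$s=\tfrac56\sqrt{K\lambda_0},\qquad\omega+\frac{\|r_0\|}R=\tfrac23\sqrt{\lambda_0}\le s,\qquad\frac\omega s=\frac2{5\sqrt K},$$

and Theorem 3 gives the claim. ∎

## 10 Limitations

Like the earlier analyses, ours concerns the squared loss and a ball on which the Gram matrix stays positive definite. The required radius grows as the damping decreases. Theorem 1 assumes a continuous Jacobian, independent mini-batches and no weight decay. Its learning-rate bound is conservative, and (3) is a worst-case condition that tuned hyper-parameters need not satisfy.

Theorem 2 establishes sharpness only for batch size one. It shows that the loss grows on every time scale of order $1/\eta$, which contradicts the conclusion of Theorem 1, but it does not determine the limit as $k\to\infty$ for fixed $\eta$.
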